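# Testing Gaussian (poly)trees is as hard as learning them

Claude

*Autonomous unpublished manuscript*

## Abstract

The Chow–Liu algorithm learns a $d$-dimensional tree-structured Gaussian to KL error $\varepsilon$ from $O(d\log d/\varepsilon)$ samples. For an arbitrary Gaussian, it finds an $\varepsilon$-optimal tree from $O(d^2\log d/\varepsilon^2)$ samples. We show that neither rate can be improved, even if one only asks whether a good tree exists. Testing whether a Gaussian is tree-structured takes $\Theta(d\log d/\varepsilon)$ samples, and estimating its distance to the nearest tree takes $\Theta(d^2\log d/\varepsilon^2)$. Both results also hold for polytrees. When misspecification by a small fraction of $\varepsilon$ must be tolerated, we find the leading constant: it is $1$ for both testing and learning, and it is attained in polynomial time. We also determine the cost of testing under strong faithfulness.

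## 1 Introduction

Trees are among the few graphical models whose structure can be fitted exactly and quickly. The Chow–Liu algorithm [CL68] does this with one maximum spanning tree computation. Wang, Gao, Tai, Aragam and Bhattacharyya [WGT+24] studied the sample complexity of learning trees from a Gaussian $P$ on $\mathbb R^d$, in three settings. If $P$ is arbitrary, $O(d^2\log d/\varepsilon^2)$ samples yield a tree within $\varepsilon$ of the best one. If $P$ is tree-structured, $O(d\log d/\varepsilon)$ samples suffice. If $P$ is also $c$-strong tree-faithful, $\Theta(\log d/c^2)$ samples recover the tree. Their lower bounds in the first two settings are $\Omega(d^2/\varepsilon^2)$ and $\Omega(d/\varepsilon)$.

A natural way to improve on these results is to ask for less. Before paying for a tree, one would like to know whether any tree fits. Let $\Delta(P)$ be the KL divergence from $P$ to the nearest tree-structured Gaussian. Each setting then has a counterpart whose answer is one number or one bit:

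1. (Non-realizable setting) How many samples does it take to estimate $\Delta(P)$ to within $\varepsilon$?
2. (Realizable setting) How many does it take to distinguish $\Delta(P)=0$ from $\Delta(P)\ge\varepsilon$?
3. (Faithful setting) Is this test cheaper if only strongly faithful trees must be accepted?

Such questions are often much easier than learning. A covariance matrix can be tested with a factor $d$ fewer samples than are needed to estimate it [CM13]. The error of the best linear predictor can be estimated long before a good predictor can be found [KV18]. Even nonsmooth functionals, such as support size, often allow a logarithmic saving [VV11].

The known lower bounds for trees leave these possibilities open. The realizable hard instances of [WGT+24] all have $\Delta=0$, and the non-realizable ones all have the same value of $\Delta$. We show that for Gaussian trees there is no saving in the first two settings, and we determine what faithfulness saves in the third.

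### 1.1 Our Contributions

Throughout, $d$ is large and $\varepsilon$ is at most a small constant. We make no assumption on the condition number of $P$.

**Non-realizable Setting.** Estimating $\Delta(P)$ to within $\varepsilon$ takes
$$n=\Theta\Big(\frac{d^2\log d}{\varepsilon^2}\Big)$$
samples. The same holds for the distance to the nearest polytree.

**Realizable Setting.** Testing whether $P$ is a tree, or whether it is a polytree, takes $\Theta(d\log d/\varepsilon)$ samples. Suppose that the test for trees must also accept whenever $\Delta(P)\le\eta\varepsilon$, where $\eta>0$ is fixed. Then the sample complexity is
$$n=(1+o(1))\,\frac{d\log d}{\varepsilon},$$
where the error term vanishes as $d\to\infty$, $\varepsilon\to0$, and then $\eta\to0$. Learning under the same tolerance has the same leading term. The upper bound comes from a new three-pass version of Chow–Liu.

**Faithful Trees.** If only $c$-strong tree-faithful distributions must be accepted, the test takes
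$$n=\Theta\Big(\frac d\varepsilon+\min\Big\{\frac d\varepsilon,\frac1{c^2}\Big\}\log d\Big)$$
samples.

The main lower bounds come from one construction. In a two-layer network with weak edges, the samples reveal only the first few moments of the in-degree distribution. Those moments do not determine whether the network is close to a tree.

### 1.2 Other Related Work

**Learning Trees.** The closest work is [WGT+24]. Gayen, Kale and Sen [GKS24] also obtain the Gaussian learning rates up to logarithms, and [BGPV21, DP21] treat discrete trees. The lower bounds in these papers concern algorithms that output a tree or a distribution.

**Testing Graphical Structure.** Testing against one known Gaussian takes $\Theta(d/\varepsilon)$ samples [CM13]. We know of no earlier lower bound beyond this order for our testing problem. Neykov, Lu and Liu [NLL19] show that detecting a cycle requires edge strength of order $\sqrt{\log d/n}$. A single such edge corresponds to a KL separation of order $\log d/n$, which is smaller than ours by a factor of $d$. Tree properties have also been tested with covariance queries [DLZ24, BCLZ26]. For unrestricted discrete distributions, testing the in-degree takes exponentially many samples [ABCY23].

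**Techniques.** Moment matching is a standard source of lower bounds for functionals [LNS99, VV11], and our geometrically spaced supports follow [RRSS09]. Comparing two planted models, to show that a global property is as hard as recovery, appears in a computational setting in [RSWY23]. Our algorithm borrows centroid labels from distance labeling [Pel00].

## 2 Preliminaries and Tools

**Notation.** All Gaussians are centered and nondegenerate, and logarithms are natural. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Constants are absolute unless a dependence is indicated.

**Gaussian Bayesian Networks.** Let $P=\mathcal N(0,\Sigma)$ have correlation matrix $R=(\rho_{uv})$ and total correlation $\mathrm{TC}(P)=-\frac12\log\det R$. For a DAG $G$, let $\kappa_P(G)$ be the minimum of $D_{\rm KL}(P\|Q)$ over Gaussians $Q$ that are Markov to $G$. Then
$$\kappa_P(G)=\mathrm{TC}(P)-\sum_v I(X_v;X_{\mathrm{pa}(v)})=\frac12\sum_v\log\sigma^2_{v|\mathrm{pa}(v)}-\frac12\log\det\Sigma,\tag{2.1}$$
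where $\sigma^2_{v|B}=\mathrm{Var}(X_v\mid X_B)$. We call the sum of mutual informations the *score* of $G$. The score of an undirected forest is the sum of $I(X_u;X_v)$ over its edges.

A polytree is a DAG whose skeleton is a tree. Define
$$\Delta(P)=\min_{\text{trees }T}\kappa_P(T),\qquad \widetilde\Delta(P)=\min_{\text{polytrees }G}\kappa_P(G)\le\Delta(P).$$

For a connected graph $\Gamma$, *Chow–Liu on $\Gamma$* returns the maximum likelihood Gaussian among those Markov to a spanning tree of $\Gamma$. Its tree is a maximum spanning tree of $\Gamma$ for the empirical mutual informations.

**Tests.** A test *separates* $\mathcal H_0$ from $\mathcal H_1$ if it accepts each $P\in\mathcal H_0$ and rejects each $P\in\mathcal H_1$ with probability at least $2/3$.

**Local Geometry.** If $\mu_i$ are the eigenvalues of $\Sigma_Q^{-1}\Sigma_P$, then $D_{\rm KL}(P\|Q)=\frac12\sum_i(\mu_i-1-\log\mu_i)$. Put $F(P,Q)^2=\sum_i(\mu_i-1)^2$. Comparing the summands gives the following, uniformly in the dimension.

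**Fact 2.1.** *We always have $F\lesssim\sqrt{D_{\rm KL}}+D_{\rm KL}$. If either $F$ or $D_{\rm KL}$ is $o(1)$, then $D_{\rm KL}=(\frac14+o(1))F^2$. Consequently, among Gaussians at divergence $o(1)$, the function $\sqrt{D_{\rm KL}}$ is symmetric and satisfies the triangle inequality up to factors $1+o(1)$.*

## 3 Testing Tree-structured Gaussians

The proofs for this section are in Appendix A.

### 3.1 Upper Bounds

In the non-realizable setting, the plug-in estimator is enough.

**Theorem 3.1.** *Let $\varepsilon\le1$ and $n\gtrsim d^2\log d/\varepsilon^2$. Let $\widehat P$ be the Gaussian with the sample covariance. With probability at least $0.9$,*
$$|\Delta(\widehat P)-\Delta(P)|\le\varepsilon\qquad\text{and}\qquad|\widetilde\Delta(\widehat P)-\widetilde\Delta(P)|\le\varepsilon.$$

In the realizable setting, we learn a tree and check it on fresh data. The check costs only $O(d/\varepsilon)$ samples, so the learner determines the leading constant.

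When many variables are nearly identical, Chow–Liu tends to attach an edge to whichever one the noise favors. Algorithm 1 therefore gives each endpoint $O(\log d)$ alternative positions, and uses a small validation sample to choose among them.

> **Algorithm 1: Three-pass Chow–Liu**
>
> **Input:** independent batches of sizes $\lceil\delta n\rceil$, $n$ and $\lceil\delta n\rceil$.
>
> 1. Run Chow–Liu on the first batch, obtaining a tree $T_0$.
> 2. Delete a centroid of $T_0$, that is, a node whose removal leaves components of at most half the size. Recurse on the components. Let $N(u)$ be the set of centroids of the successive components containing $u$.
> 3. Run Chow–Liu on the second batch, obtaining a tree $T_1$.
> 4. Form a graph $\Gamma$ by joining each $p\in N(u)$ to each $p'\in N(v)\setminus\{p\}$, for every edge $uv$ of $T_1$.
> 5. Run Chow–Liu on $\Gamma$ with the third batch.
>
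> **Output:** the resulting tree-structured Gaussian $\widehat Q$.

**Theorem 3.2.** *For every $\delta\in(0,1)$ there are $\eta,\lambda_0,d_0>0$ with the following property. If $d\ge d_0$, $\lambda:=d\log d/n\le\lambda_0$ and $\Delta(P)\le\eta\lambda$, then with probability at least $0.9$,*
$$D_{\rm KL}(P\|\widehat Q)\le(1+\delta)\frac{d\log d}{n}.$$

**Theorem 3.3.** *For every $\delta>0$ there are $\eta,\varepsilon_0,d_0>0$ such that the following hold for $d\ge d_0$ and $\varepsilon\le\varepsilon_0$.*

*(a) A polynomial-time test separates $\{\Delta\le\eta\varepsilon\}$ from $\{\Delta\ge\varepsilon\}$ using $(1+\delta)d\log d/\varepsilon$ samples.*

*(b) Some test separates $\{\widetilde\Delta\le\eta\varepsilon\}$ from $\{\widetilde\Delta\ge\varepsilon\}$ using $O(d\log d/\varepsilon)$ samples.*

### 3.2 Lower Bounds

The next two theorems are our main results. They hold for all procedures, regardless of running time.

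**Theorem 3.4.** *Let $d$ be sufficiently large, $\varepsilon\le1$ and*
$$n\le\frac{d^2\log d}{300\,\varepsilon^2}.$$
*No estimator is within $\varepsilon$ of $\Delta(P)$ with probability at least $2/3$ for every Gaussian $P$. The same holds for $\widetilde\Delta(P)$.*

**Theorem 3.5.** *Fix $\delta,\eta>0$. The following hold for all sufficiently large $d$ and all $\varepsilon\le1$.*

*(a) Separating $\{\Delta=0\}$ from $\{\widetilde\Delta\ge\varepsilon\}$ requires at least $(\frac14-\delta)\,d\log d/\varepsilon$ samples.*

*(b) Separating $\{\Delta\le\eta\varepsilon\}$ from $\{\widetilde\Delta\ge\varepsilon\}$ requires at least $(1-\delta)\,d\log d/\varepsilon$ samples.*

Since $\widetilde\Delta\le\Delta$, Theorem 3.5 applies both to testing trees and to testing polytrees. It also shows that the constant in Theorem 3.2 is optimal.

**Corollary 3.6.** *Fix $\delta,\eta>0$, and let $d$ be large and $\varepsilon$ small. Suppose an algorithm outputs a tree-structured Gaussian $Q$ such that $D_{\rm KL}(P\|Q)\le\varepsilon$ with probability at least $0.9$ whenever $\Delta(P)\le\eta\varepsilon$. Then it uses at least $(1-\delta)d\log d/\varepsilon$ samples.*

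The hard instances have $o(d)$ hubs and about $d$ responses, each depending weakly on a random set of hubs. In the simplest null model, every response has one parent, so the network is a forest. In the alternative, a response has $D$ parents with probability $1/D$ and none otherwise. The expected number of edges is unchanged, but a tree can now keep only about a $1/D$ fraction of them.

To get the sharp constant, we match more moments of the in-degree and compare likelihoods in $L^{1+\theta}$ for small $\theta$. To get Theorem 3.4, we add a hidden common factor, which makes $\Delta$ sensitive to the weak edges at first order.

## 4 Optimal Testing of Faithful Trees

Following [WGT+24], a Gaussian that is Markov to a directed tree $T$ is *$c$-strong tree-faithful* if every edge of $T$ has correlation at least $c$ in absolute value, both marginally and given any one other variable. Let $\mathcal F_c$ be the set of these Gaussians, over all directed trees. The proofs for this section are in Appendix B.

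**Theorem 4.1.** *Let $d$ be sufficiently large and $\varepsilon$ at most a small constant. A polynomial-time test separates $\mathcal F_c$ from $\{\Delta\ge\varepsilon\}$ using*
$$O\Big(\frac d\varepsilon+\min\Big\{\frac d\varepsilon,\frac1{c^2}\Big\}\log d\Big)$$
*samples.*

**Theorem 4.2.** *If also $c^2\le1/5$, then every test separating these classes uses at least this many samples, up to a constant factor.*

## 5 Comparison and Discussion

| Setting | Learning: lower bound in [WGT+24] | Learning: upper bound in [WGT+24] | Testing or estimating $\Delta$ (tight) |
|---|---|---|---|
| Non-realizable | $d^2/\varepsilon^2$ | $d^2\log d/\varepsilon^2$ | $d^2\log d/\varepsilon^2$ |
| Realizable | $d/\varepsilon$ | $d\log d/\varepsilon$ | $d\log d/\varepsilon$ |
| Faithful | $\log d/c^2$ | $\log d/c^2$ | $d/\varepsilon+\min\{d/\varepsilon,c^{-2}\}\log d$ |

Wang et al. observed that their rates for distribution learning and structure learning cross at $\varepsilon\asymp dc^2$. In Section 4 this transition occurs within a single problem. When $dc^2\lesssim\varepsilon$, faithfulness does not lower the order of the testing cost. When $dc^2\gtrsim\varepsilon\log d$, the order is the same as for a known tree. In between, the test costs as much as recovering the whole tree.

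Three questions remain. For a test with no tolerance at all, we only place the leading constant in $[\frac14,1]$. We do not determine the constant for estimating $\Delta$. Finally, our upper bounds for polytrees do not come with efficient algorithms.

## A Proofs of Section 3

### A.1 Preliminaries

The three lemmas below use standard arguments.

**Lemma A.1.** *Let $\Gamma$ be a fixed connected graph with at most $\Lambda d$ edges, where $\Lambda\ge1$. Let $\kappa_\Gamma$ be the minimum of $\kappa_P(T)$ over its spanning trees. Suppose $\kappa_\Gamma\le1$ and $h=d\log(2\Lambda)/n$ is at most a small constant. With probability at least $1-e^{-d}$, Chow–Liu on $\Gamma$ returns $\widehat Q$ with*
$$D_{\rm KL}(P\|\widehat Q)\le\kappa_\Gamma+C\big(\sqrt{\kappa_\Gamma h}+h\big).$$

*Proof.* Change coordinates so that $P=\mathcal N(0,I)$. Let $S$ be the sample covariance and $K_Q$ the precision matrix of $Q$. The sample mean of $\log(dP/dQ)$ is
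$$D_{\rm KL}(P\|Q)+\tfrac12\langle K_Q-I,S-I\rangle.$$

For each tree, the matrices $K_Q-I$ lie in a subspace of dimension at most $2d$. The graph $\Gamma$ has at most $(2e\Lambda)^d$ spanning trees. If $\|A\|_F=1$, Bernstein's inequality gives $|\langle A,S-I\rangle|\lesssim\sqrt{t/n}+t/n$ with probability at least $1-2e^{-t}$. A union bound over $\frac12$-nets of the unit spheres of these subspaces gives
$$|\langle K_Q-I,S-I\rangle|\lesssim\sqrt h\,F(P,Q)$$
for all candidates $Q$ at once.

Compare $\widehat Q$ with the best candidate. By Fact 2.1, $\hat\kappa=D_{\rm KL}(P\|\widehat Q)$ satisfies $\hat\kappa\le\kappa_\Gamma+C\sqrt h(\sqrt{\hat\kappa}+\hat\kappa+\sqrt{\kappa_\Gamma})$. Hence $\hat\kappa\lesssim\kappa_\Gamma+h$. Substituting this back proves the claim. ∎

**Lemma A.2.** *Fix $b\in(0,1)$ and let $\varepsilon$ be small in terms of $b$. Given a Gaussian $Q$, one can distinguish $D_{\rm KL}(P\|Q)\le b\varepsilon$ from $D_{\rm KL}(P\|Q)\ge\varepsilon$ with error probability $0.01$, using $O_b(d/\varepsilon)$ samples and polynomial time.*

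*Proof.* We use the statistic of [CM13]. Change coordinates so that $Q=\mathcal N(0,I)$, and put $E=\Sigma-I$ and $F=\|E\|_F$. The average of $\langle x_sx_s^\top-I,\,x_tx_t^\top-I\rangle$ over pairs of distinct samples has mean $F^2$ and variance
$$\frac{4\langle E,\mathcal CE\rangle}{n}+\frac{2\operatorname{tr}\mathcal C^2}{n(n-1)}.$$
Here $\mathcal C$ is the covariance operator of $xx^\top$. It has rank at most $d^2$ and norm at most $2(1+F)^2$.

For $n\ge Ad/\varepsilon$, the variance is therefore $O((\varepsilon+F^2)^2/A)$. Accept if the statistic is at most $2(1+b)\varepsilon$. For $A$ large in terms of $b$, Fact 2.1 and Chebyshev's inequality give the result. ∎

**Lemma A.3.** *Let $P$ be a Gaussian in at most four dimensions, and let $\widehat P$ be the Gaussian with the covariance of $n$ samples. For fixed $s\in(0,1)$ and large $n$,*
$$\mathbb E\exp\big(snD_{\rm KL}(\widehat P\|P)\big)\le C_s.$$

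*Proof.* In dimension $k$, Bartlett's decomposition writes $2nD_{\rm KL}(\widehat P\|P)$ as a sum of independent terms. One is $\chi^2_{k(k-1)/2}$. The others are $W_j=Y_j-n-n\log(Y_j/n)$, where $Y_j\sim\chi^2_{n-j}$ and $0\le j<k$. With $\alpha=((1-s)n-j)/2$,
$$\mathbb Ee^{sW_j/2}=\Big(\frac n{2e}\Big)^{sn/2}(1-s)^{-\alpha}\frac{\Gamma(\alpha)}{\Gamma((n-j)/2)}.$$
By Stirling's formula, this tends to $(1-s)^{-1/2}$. ∎

We also use the following exchange property, as do [BGPV21, WGT+24].

**Fact A.4** ([Bru69]). *For spanning trees $T^*$ and $T$, there is a bijection $e\mapsto f$ from the edges of $T^*$ to those of $T$ such that $e$ lies on the $T^*$-path joining the endpoints of $f$.*

### A.2 Upper Bounds

#### A.2.1 Non-realizable Case

*Proof of Theorem 3.1.* For every node $v$ and set $B\not\ni v$, we have $n\hat\sigma^2_{v|B}/\sigma^2_{v|B}\sim\chi^2_{n-|B|}$. There are at most $d^{b+1}$ such pairs with $|B|=b$. A union bound gives, with probability at least $0.95$,
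$$\Big|\log\frac{\hat\sigma^2_{v|B}}{\sigma^2_{v|B}}\Big|\lesssim\sqrt{\frac{(|B|+1)\log d}{n}}\qquad\text{for all }v,B.$$
A polytree satisfies $\sum_v(|\mathrm{pa}(v)|+1)<2d$. So the sum of log-variances in (2.1) has error $O(d\sqrt{\log d/n})$, simultaneously for all polytrees.

The error in the log-determinant is distributed as $\sum_{j<d}\log(\chi^2_{n-j}/n)$. Since $n\ge d^2$, it obeys the same bound with probability at least $0.95$. Minimizing over trees or polytrees proves the theorem. ∎

#### A.2.2 Realizable Case

*Proof of Theorem 3.2.* Fix $\delta$. It suffices to consider an arbitrary sequence of instances with $d\to\infty$, $\lambda\to0$ and $\Delta(P)=o(\lambda)$. All events below have probability $1-o(1)$.

Let $P^*$ be a nearest tree-structured Gaussian to $P$, with tree $T^*$. In this proof, population correlations and mutual informations refer to $P^*$. After flipping signs, its correlations are nonnegative. Then $\ell(u,v)=-\log\rho_{uv}$ is additive along the paths of $T^*$, and
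$$I(u;v)=\phi(\ell(u,v)),\qquad\phi(t)=-\tfrac12\log(1-e^{-2t}).$$
The function $\phi$ is convex and decreasing, with $|\phi'(t)|=1/(e^{2t}-1)$. Our main task is to find a forest in $\Gamma$ that loses little more than $\lambda$.

**Step 1: the labels.** We have $u\in N(u)$ and $|N(u)|\le1+\log_2d$. For any $x$ and $u$, the first node $p$ to be deleted from their $T_0$-path belongs to $N(x)\cap N(u)$.

By Lemma A.1 and Fact 2.1, the covariance fitted in the first pass is spectrally within a factor $1\pm o(1)$ of that of $P^*$. The same then holds for conditional covariances. Under the fitted model, $x$ and $u$ are independent given $p$. Therefore, uniformly in $x$ and $u$,
$$|\rho_{xu}-\rho_{xp}\rho_{pu}|\le o(1)\sqrt{(1-\rho_{xp}^2)(1-\rho_{pu}^2)}.\tag{A.1}$$
This is trivial when $p\in\{x,u\}$. From now on, condition on the first batch.

**Step 2: removing the misspecification.** In coordinates where $P^*=\mathcal N(0,I)$, we have $\|\Sigma-I\|_F=o(\sqrt\lambda)$. Write each sample of the second batch as $\Sigma^{1/2}x^*$ with $x^*\sim P^*$. The two sample covariances satisfy $S=\Sigma^{1/2}S^*\Sigma^{1/2}$. Since $n/d\to\infty$, we have $\|S^*\|\le2$, and so $\|S-S^*\|_F=o(\sqrt\lambda)$.

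Let $Q_1$ be the model fitted in the second pass. Let $Q^*$ be the maximum likelihood fit of $S^*$ on $T^*$. By Lemma A.1 and Fact 2.1, both precision matrices are within $O(\sqrt\lambda)$ of $I$ in Frobenius norm, and
$$\kappa_{P^*}(T_1)\le C\lambda.\tag{A.2}$$

Replacing $S$ by $S^*$ thus changes the difference between the average log-likelihoods of $Q_1$ and $Q^*$ by $o(\lambda)$. Under $S$, the model $Q_1$ has at least the likelihood of $Q^*$. Let $\widehat I$ denote mutual information computed from the samples $x^*$, in the original coordinates. We obtain
$$\sum_{e\in T^*}\widehat I_e-\sum_{f\in T_1}\widehat I_f\le o(\lambda).\tag{A.3}$$

**Step 3: the noise.** For a set $U$ of at most four nodes, let $Z_U$ be the KL divergence from the empirical Gaussian of the samples $x^*_U$ to $P^*_U$. Put
$$Z_{uv}=\max_{p\in N(u),\,p'\in N(v)}Z_{\{u,v,p,p'\}}.$$

Fix $s\in(0,1)$ and a collection $\mathcal E$ of pairs. Lemma A.3 and Markov's inequality give $\sum_{uv\in\mathcal E}e^{snZ_{uv}}\le|\mathcal E|\log^3d$. By Jensen's inequality, any $d-1$ distinct pairs from $\mathcal E$ then satisfy
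$$\sum Z_{uv}\le\frac{d-1}{sn}\log\frac{|\mathcal E|\log^3d}{d-1}.$$
Apply this with $\mathcal E=T^*$, and with $\mathcal E$ the set of all pairs. Since $s<1$ is arbitrary,
$$\sum_{e\in T^*}Z_e=o(\lambda),\qquad\sum_{f\in T_1}Z_f\le(1+o(1))\lambda.\tag{A.4}$$

**Step 4: a replacement for each edge.** Pair the edges of $T^*$ and $T_1$ by Fact A.4. Write a pair as $e=xy$ and $f=uv$, where the $T^*$-path visits $u,x,y,v$ in this order. Put $g_e=I_e-I_f\ge0$. By (A.2), $\sum_eg_e\le C\lambda$, so every $g_e$ is $o(1)$.

Fix a small $\tau\in(0,\frac12)$. For each pair we will define a loss $L_e\le2g_e$ and three graphs $G_1,G_2,G_3$, each on at most four nodes, such that
$$\kappa(G_1)=L_e,\qquad\kappa(G_2)=0,\qquad\kappa(G_3)\le2\tau^2g_e,\tag{A.5}$$
$$\widehat I_e-\widehat I_f\ge\hat\kappa(G_1)-\hat\kappa(G_2)-\hat\kappa(G_3).\tag{A.6}$$
Here $\kappa$ and $\hat\kappa$ denote (2.1) for the population and empirical marginals on the nodes of the graph.

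*Case 1: $\rho_f\le\tau\rho_e$.* Give $e$ no replacement, and set $L_e=I_e$. Convexity gives $I_f\le\tau^2I_e$, so $I_e\le2g_e$. Let $G_1$ be the empty graph on $\{x,y\}$, let $G_2$ be the edge $xy$, and let $G_3$ be the empty graph on $\{u,v\}$. Then (A.5) and (A.6) hold.

*Case 2: $\rho_f>\tau\rho_e$.* Choose $p\in N(x)\cap N(u)$ and $p'\in N(y)\cap N(v)$ as in Step 1. Replace $e$ by $pp'$, and set $L_e=I_e-I(p;p')$.

Let $t=\ell(u,x)+\ell(y,v)<\log(1/\tau)$. The identity $e^{2g_e}-1=(1-e^{-2t})/(e^{2\ell(e)}-1)$ gives
$$t\,|\phi'(\ell(e))|\le C_\tau g_e.\tag{A.7}$$
It follows that $t\le\ell(e)/3$. This is immediate if $\ell(e)\ge3\log(1/\tau)$, and otherwise (A.7) gives $t=o(\ell(e))$.

Next we locate $p$. Let $z$ be the median of $x,u,p$ in $T^*$. The left side of (A.1) equals $\rho_{xu}(1-\rho_{zp}^2)$. The square root on the right is at most
$$1-\rho_{xu}^2\rho_{zp}^2\le(1-\rho_{xu}^2)+(1-\rho_{zp}^2).$$
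Since $\rho_{xu}>\tau$, we get $1-\rho_{zp}^2\le o(1)(1-\rho_{xu}^2)$, and hence $\ell(z,p)\le o(1)\,\ell(x,u)$. The same argument applies to the median $z'$ of $y,v,p'$. Consequently
$$\ell(p,x)+\ell(y,p')\le2t<\ell(e).$$

Thus $p$ lies on the $x$-side of $e$, the node $p'$ lies on the $y$-side, and $e$ is the unique longest edge of the $T^*$-path from $p$ to $p'$. In particular, $pp'$ is an edge of $\Gamma$. Convexity of $\phi$ gives $L_e\le2g_e$.

Take the following paths, merging repeated nodes:
$$G_1:\ x-p-p'-y,\qquad G_2:\ p-x-y-p',\qquad G_3:\ u-p-p'-v.$$
For any path $a-b-b'-a'$, formula (2.1) equals $I(ab;b'a')-I(b;b')$. This gives the first two claims of (A.5). It also gives
$$\widehat I_e-\widehat I(p;p')=\hat\kappa(G_1)-\hat\kappa(G_2),\qquad\widehat I_f-\widehat I(p;p')\le\hat\kappa(G_3),$$
which proves (A.6). Finally, data processing and (A.7) give
$$\kappa(G_3)\le I(z;z')-I(p;p')\le\big(\ell(z,p)+\ell(z',p')\big)|\phi'(\ell(e))|\le o(1)\,g_e.$$
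This completes (A.5).

**Step 5: summing the losses.** The empirical marginal is at divergence at most $Z_e$ from the population marginal for $G_1$ and $G_2$, and at most $Z_f$ for $G_3$. Let $A_i=\sum_e\hat\kappa(G_i)$. We apply Fact 2.1 to each term, followed by Minkowski's inequality. By (A.4) and (A.5),
$$A_2=o(\lambda),\qquad\sqrt{A_3}\le(1+C\tau+o(1))\sqrt\lambda,\qquad\Big(\sum_eL_e\Big)^{1/2}\le(1+o(1))\sqrt{A_1}+o(\sqrt\lambda).$$
Equations (A.3) and (A.6) give $A_1\le A_2+A_3+o(\lambda)$. Hence
$$\sum_eL_e\le(1+C\tau+o(1))^2\lambda.$$

The replacement edges are distinct and form a forest. Otherwise some of them would form a cycle, possibly of length two, and their $T^*$-paths would cover every edge of $T^*$ an even number of times. Among the edges replaced in this cycle, take a longest one. It lies on its own path and on none of the others, which is a contradiction.

Since $\Gamma\supseteq T_1$ is connected, this forest extends to a spanning tree $T$ of $\Gamma$ with $\kappa_{P^*}(T)\le\sum_eL_e$. By Fact 2.1, $\kappa_P(T)\le(1+C\tau+o(1))^2\lambda$.

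The graph $\Gamma$ has $O(d\log^2d)$ edges. So Lemma A.1 applies to the third batch with $h=O(d\log\log d/(\delta n))=o(\lambda)$. Choosing $\tau$ small in terms of $\delta$ finishes the proof. ∎

*Proof of Theorem 3.3.* (a) Run Algorithm 1 with $n=\lceil(1+2\delta)d\log d/\varepsilon\rceil$. Under the null, its output has divergence at most $b\varepsilon$ with probability at least $0.9$, where $b=(1+\delta)/(1+2\delta)$. Under the alternative, every tree-structured Gaussian has divergence at least $\varepsilon$. Apply Lemma A.2 to fresh samples. The total is $(1+O(\delta))d\log d/\varepsilon$ for large $d$, and we rescale $\delta$.

(b) We replace Algorithm 1 by the minimum distance estimate, as in [DMR20]. Suppose the sets $\{q>q'\}$, for densities $q,q'$ in a class, have VC dimension $V$. Then this estimate belongs to the class, and its expected total variation error is at most three times the optimum plus $O(\sqrt{V/n})$ [DL01].

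For a fixed pair of polytrees, these sets have the form
$$\Big\{x:\sum_v(b_v^\top x)^2-\sum_v(b_v'^\top x)^2>t\Big\},$$
where $b_v$ and $b_v'$ are supported on $v$ and its parents in the respective polytree. This is a quadratic inequality in at most $4d$ parameters. By Warren's bound, $s\ge4d$ such polynomials have at most $(Cs/d)^{4d}$ sign patterns [GJ95]. There are at most $(2d)^{2d}$ pairs of polytrees, so $V=O(d\log d)$.

Centered Gaussians satisfy $\mathrm{TV}\gtrsim\min\{1,F\}$ [DMR18]. By Pinsker's inequality and Fact 2.1, the estimate therefore has KL error $O(\widetilde\Delta(P)+d\log d/n)$ with probability at least $0.9$, provided this quantity is small. Lemma A.2 completes the test. ∎

### A.3 Lower Bounds

#### A.3.1 Networks with Hidden Parent Sets

Let $\nu$ be a distribution on $\{0,\dots,M\}$, let $m\ge M$, and suppose $M\beta^2<1$. Independently for $j=1,\dots,r$, draw a size from $\nu$ and a uniformly random set $S_j\subseteq[m]$ of that size. Define *hubs* $U_1,\dots,U_m$ and *responses*
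$$V_j=\beta\sum_{i\in S_j}U_i+\sqrt{1-|S_j|\beta^2}\;\xi_j,\tag{A.8}$$
where the $U_i$ and $\xi_j$ are independent standard Gaussians. Let $\mathbf P_\nu$ be the law of $n$ samples of $(U,V)$, with the sets drawn once and kept hidden.

**Lemma A.5.** *Let $\nu$ and $\nu'$ have the same first $k$ moments, and let $\nu'(0)\ge\frac12$. Fix $\theta\in(0,1]$, and suppose*
$$\omega:=\frac1m\exp\Big(\frac{(1+\theta)n\beta^2}{2(1-M\beta^2)}\Big)\le1.$$
*Then $\mathrm{TV}(\mathbf P_\nu,\mathbf P_{\nu'})^2\le C_M\,r\,\omega^{\theta(k+1)}$.*

*Proof.* Let $u_1,\dots,u_m,y\in\mathbb R^n$ be independent standard Gaussian vectors, and put $p=1+\theta$. For $|S|\le M$, let $L_S$ be the density at $y$ of
$$\mathcal N\Big(\beta\sum_{i\in S}u_i,\ (1-|S|\beta^2)I_n\Big)$$
relative to $\mathcal N(0,I_n)$. Given the hub data $u$, the $r$ response vectors are independent, each with relative density $L_\nu=\mathbb E_SL_S$.

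*Cancellation.* For $i\in S$, averaging $L_S$ over $u_i$ gives exactly $L_{S\setminus\{i\}}$. Hence the Hoeffding component
$$h_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}L_B$$
has mean zero in each $u_i$ with $i\in A$, and $L_S=\sum_{A\subseteq S}h_A$. Let $\bar h_t$ be the average of $h_A$ over all sets of size $t$. Then
$$L_\nu=\sum_{t=0}^M\mathbb E_{N\sim\nu}\binom Nt\,\bar h_t.$$
The terms with $t\le k$ cancel in $L_\nu-L_{\nu'}$. The remaining coefficients are at most $2^M$ in absolute value.

*The remaining terms.* Martingale differences satisfy $\mathbb E|\sum_i\zeta_i|^p\le2\sum_i\mathbb E|\zeta_i|^p$ for $1\le p\le2$ [BE65]. Grouping the sets $A$ by their largest element writes $\sum_{|A|=t}h_A$ as a sum of martingale differences. Within each group, condition on the vector with that index, group by the next largest element, and continue. After $t$ steps,
$$\mathbb E|\bar h_t|^p\le2^t\binom mt^{-\theta}\,\mathbb E|h_{[t]}|^p.$$

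Now $L_B$ is the likelihood ratio, against independence, of $n$ standard bivariate Gaussian pairs with squared correlation $\rho^2=|B|\beta^2$. For $|B|\le t$, a Gaussian integral gives
$$\mathbb EL_B^p=\big[(1-\rho^2)^{\theta}(1-\theta^2\rho^2)\big]^{-n/2}\le(1-\rho^2)^{-n\theta(1+\theta)/2}\le(m\omega)^{\theta t}.$$
The first inequality uses $1-\theta^2\rho^2\ge(1-\rho^2)^{\theta^2}$. Since $\binom mt\ge(m/t)^t$, we obtain $\mathbb E|\bar h_t|^p\le C_M\omega^{\theta t}$. Therefore
$$\mathbb E|L_\nu-L_{\nu'}|^p\le C_M\,\omega^{\theta(k+1)}.$$

*From one response to all.* The quantity $(\sqrt a-\sqrt b)^2$ is at most both $|a-b|$ and $|a-b|^2/b$, so it is at most $|a-b|^p/b^\theta$. Also $L_{\nu'}\ge\nu'(0)\ge\frac12$. Thus the squared Hellinger distance for one response, averaged over $u$, is at most $2\,\mathbb E|L_\nu-L_{\nu'}|^p$. Squared Hellinger distance is subadditive over the conditionally independent responses, and it bounds $\mathrm{TV}^2$. ∎

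**Lemma A.6.** *Fix $k\ge1$. For each integer $D\ge2$ there are finitely supported distributions $\nu,\nu'$ on the nonnegative integers with the same first $k$ moments such that, as $D\to\infty$,*
$$\mathbb E_\nu N\to1,\qquad\mathbb E_\nu\big[N\mathbf 1_{N\ge2}\big]\to0,\qquad\nu'(0)\to1.$$
*For $k=1$, the distribution $\nu$ is the point mass at $1$, while $\nu'(D)=1/D$ and $\nu'(0)=1-1/D$.*

*Proof.* Put $x_0=0$ and $x_i=D^i$ for $1\le i\le k$. Lagrange interpolation gives $f(1)=\sum_iw_if(x_i)$ for every polynomial $f$ of degree at most $k$, where
$$w_0=\prod_{j=1}^k(1-D^{-j}),\qquad x_iw_i=\prod_{1\le j\le k,\ j\ne i}\frac{D^j-1}{D^j-D^i}\quad(i\ge1).$$
The weights $w_0$ and $w_1$ are positive. As $D\to\infty$, we have $w_0\to1$, $x_1w_1\to1$, and $x_iw_i\to0$ for $i\ge2$.

Let $\nu$ put mass $1$ at $1$, and mass $|w_i|$ at each $x_i$ with $w_i<0$. Let $\nu'$ put mass $w_i$ at each $x_i$ with $w_i>0$. These measures have the same moments of orders $0,\dots,k$, and their common total mass tends to $1$. Normalizing them proves the lemma. ∎

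From now on, take $m=\lceil d/\log^2d\rceil$, with $r=d-m$ or $r=d-m-1$. The parameters $k$ and $D$, and hence $M$, are fixed as $d\to\infty$. We always have $\beta^2=O(\log d/d)$.

For fixed $\delta\in(0,\frac12)$, Lemma A.5 gives $\mathrm{TV}(\mathbf P_\nu,\mathbf P_{\nu'})\to0$ in two regimes:

- **(I)** $k=1$ and $n\beta^2\le(\frac12-\delta)\log d$. Take $\theta=1$, so that $\omega\le d^{-1/2-\delta+o(1)}$.
- **(II)** $k=\lceil\delta^{-3}\rceil$, $D$ is large, and $n\beta^2\le2(1-\delta)\log d$. Take $\theta=\delta$, so that $\omega\le d^{-\delta^2+o(1)}$.

The conclusion persists if we add an independent variable to each sample and apply a fixed linear map.

Under either prior, the following holds with probability $1-o(1)$. The empirical distribution of the sizes $|S_j|$ is within $o(1)$ of the prior, and every hub lies in at most $\log^3d$ of the sets. We work on this event. The matrix of edge weights in (A.8) then has norm at most $\beta\sqrt{M\log^3d}$. So $\Sigma_0=\mathrm{Cov}(U,V)$ satisfies
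$$\|\Sigma_0-I\|=O(\beta\log^2d).\tag{A.9}$$

#### A.3.2 Non-realizable Case

*Proof of Theorem 3.4.* Take $k=1$, $D=4$, $r=d-m$ and $\beta=10\varepsilon/d$. Then $n\beta^2\le\frac13\log d$, so regime (I) applies.

Let $P$ be the law of $(U,V)+\sqrt3H\mathbf 1$, where $H$ is an unobserved independent standard Gaussian. Its correlation matrix is $R=(\Sigma_0+3\,\mathbf 1\mathbf 1^\top)/4$. By the matrix determinant lemma and (A.9),
$$\log\det(4R)=\sum_j\log(1-|S_j|\beta^2)+\log(1+3\,\mathbf 1^\top\Sigma_0^{-1}\mathbf 1)=\log(1+3d)+o(d\beta).$$
So the total correlation is the same under both priors, up to $o(d\beta)$.

Two nodes whose entry in $\Sigma_0$ is $t$ have mutual information
$$\psi(t)=-\tfrac12\log\Big(1-\frac{(3+t)^2}{16}\Big)=\psi(0)+\tfrac37t+O(t^2).$$
This entry is $\beta$ for the *planted* pairs $(i,j)$ with $i\in S_j$. For all other pairs it lies in $[0,4\beta^2]$. Hence a tree with $s$ planted edges has score
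$$(d-1)\psi(0)+\tfrac37\beta s+o(d\beta).$$

Under $\nu$, the planted edges form a forest, so some tree has $s=(1-o(1))d$. Under $\nu'$, they touch only $(\frac14+o(1))d$ nodes, so every tree has $s\le(\frac14+o(1))d$. The values of $\Delta(P)$ under the two priors are therefore separated by a fixed gap of length
$$\big(\tfrac9{28}-o(1)\big)d\beta>2\varepsilon.$$
An estimator with error at most $\varepsilon$ would distinguish the two mixtures, contradicting (I).

It remains to show that $\widetilde\Delta=\Delta$ on these instances. By (A.9), each node has conditional variance $1-o(1)$ given $H$ and all other nodes. Its marginal variance is $4$, so for every set $B$ of other nodes,
$$I(X_v;X_B)\le\log2+o(1)<\log\tfrac{16}7=2\psi(0).$$
Every pairwise mutual information is at least $\psi(0)$. It follows that $I(X_v;X_B)\le\sum_{u\in B}I(X_v;X_u)$ for all $B$. Thus no polytree scores more than its skeleton does as a tree. ∎

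#### A.3.3 Realizable Case

Take $r=d-m-1$, and let $H$ be an independent standard Gaussian. Let $P$ be the law of $(H,X,Y)$, where
$$X_i=U_i+\beta H,\qquad Y_j=V_j+\beta^2H.\tag{A.10}$$

**Lemma A.7.** *Let $\mu$ be the common mean of $\nu$ and $\nu'$. The following hold with probability $1-o(1)$.*

*(a) Under $\nu$, we have $\Delta(P)\le\big(\mathbb E_\nu[N\mathbf 1_{N\ge2}]+o(1)\big)d\beta^2$.*

*(b) Under $\nu$ with $k=1$, we have $P\in\mathcal F_{\beta/2}$. In particular, $\Delta(P)=0$.*

*(c) Under $\nu'$, we have $\widetilde\Delta(P)\ge\big(\mu-1+\nu'(0)-o(1)\big)d\beta^2/2$.*

*Proof.* (a) If $S_j=\{i\}$, then $Y_j$ is $\beta X_i$ plus independent noise. If $S_j=\emptyset$, then $Y_j$ is $\beta^2H$ plus independent noise. Emptying every set of size at least two therefore gives a tree-structured Gaussian $Q$, rooted at $H$. It satisfies
$$D_{\rm KL}(P\|Q)=-\frac12\sum_{j:|S_j|\ge2}\log(1-|S_j|\beta^2)\le\beta^2\sum_{j:|S_j|\ge2}|S_j|.$$

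(b) Here every set is a singleton, so $P$ is Markov to a tree. Its edges have correlation $(1+o(1))\beta$, and all correlations between distinct nodes are $O(\beta)$. Conditioning on one node changes an edge correlation by $O(\beta^2)$.

(c) The chain rule gives
$$\mathrm{TC}(P)\ge\sum_jI(Y_j;H,X)\ge\frac{\beta^2}2\sum_j|S_j|=(\mu+o(1))\frac{d\beta^2}2.$$

By (A.9) and $\beta\sqrt m+\beta^2\sqrt r=o(1)$, the correlation matrix satisfies $\|R-I\|=o(1)$. Hence, uniformly over nodes $v$ and parent sets $B$,
$$I(v;B)=-\tfrac12\log\big(1-R_{vB}R_{BB}^{-1}R_{Bv}\big)\le\big(\tfrac12+o(1)\big)\sum_{u\in B}\rho_{uv}^2.$$

Call a node *active* unless it is a response with $S_j=\emptyset$. There are $(1-\nu'(0)+o(1))d$ active nodes, and a polytree has fewer than this many edges between them. Each such edge has correlation at most $(1+o(1))\beta$. Every other edge has correlation $O(\beta^2)$. So every polytree has score at most $(1-\nu'(0)+o(1))d\beta^2/2$. Now apply (2.1). ∎

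*Proof of Theorem 3.5.* Assume $\delta<\frac12$, and put $\beta^2=2\varepsilon/((1-\delta)d)$. Use $k=1$ for part (a) and $k=\lceil\delta^{-3}\rceil$ for part (b).

Choose $D$ large in terms of $k$, $\delta$ and $\eta$. By Lemmas A.6 and A.7, with probability $1-o(1)$ we have $\widetilde\Delta(P)\ge\varepsilon$ under $\nu'$ and $\Delta(P)\le\eta\varepsilon$ under $\nu$. When $k=1$, we have $\Delta(P)=0$ under $\nu$.

A separating test would thus give $\mathrm{TV}(\mathbf P_\nu,\mathbf P_{\nu'})\ge\frac13-o(1)$. Regimes (I) and (II) rule this out for
$$n\le(1-\delta)\Big(\frac14-\frac\delta2\Big)\frac{d\log d}\varepsilon\qquad\text{and}\qquad n\le(1-\delta)^2\,\frac{d\log d}\varepsilon,$$
respectively. Rescaling $\delta$ proves both parts. ∎

*Proof of Corollary 3.6.* Fix $b\in(0,1)$. Follow the learner by the test of Lemma A.2. This separates $\{\Delta\le\eta\varepsilon\}$ from $\{\Delta\ge\varepsilon/b\}$ with $O_b(d/\varepsilon)$ extra samples. Apply Theorem 3.5(b), with $b$ close to $1$ and $d$ large. ∎

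## B Proofs of Section 4

*Proof of Theorem 4.1.* Theorem 3.3 gives the bound $O(d\log d/\varepsilon)$.

For the other bound, we use [WGT+24, Theorem 4.3]. For $P\in\mathcal F_c$, their polynomial-time PC-Tree algorithm recovers the skeleton with probability at least $0.99$ from $O(\log d/c^2)$ samples. Reject if its output is not a tree. Otherwise, fit a Gaussian on that tree by Lemma A.1 with $\Lambda=1$, and test the fit by Lemma A.2. These two steps use $O(d/\varepsilon)$ fresh samples. ∎

*Proof of Theorem 4.2.* We treat the two terms separately.

**The term $d/\varepsilon$.** The Markov chain with correlations $2^{-|i-j|}$ belongs to $\mathcal F_{1/\sqrt5}\subseteq\mathcal F_c$. Change coordinates so that this Gaussian is $\mathcal N(0,I)$. For this part only, put $m=\lfloor d/2\rfloor$ and $r=d-m$.

Let $\sigma^2=A\varepsilon/d^2$, where $A$ is a large constant. Draw $\Theta\in\mathbb R^{r\times m}$ with independent $\mathcal N(0,\sigma^2)$ entries. The alternative $P_\Theta$ is the law of
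$$\big(U,\ \Theta U+\sqrt{1-m\sigma^2}\,\xi\big),$$
where $U$ and $\xi$ are independent standard Gaussian vectors.

We first show that $P_\Theta$ is far from every tree. With probability $1-o(1)$, its covariance is $I+o(1)$ in operator norm. The off-diagonal block of its precision matrix is $-\Theta/(1-m\sigma^2)$. For a tree-structured Gaussian, the corresponding block lies in one of $d^{d-2}$ fixed subspaces, each of dimension less than $2d$.

A chi-square tail bound shows that $\Theta$ has squared distance at least $\sigma^2d^2/8=A\varepsilon/8$ from any one of these subspaces, except with probability $e^{-\Omega(d^2)}$. By a union bound and Fact 2.1, we have $\Delta(P_\Theta)\ge\varepsilon$ with probability $1-o(1)$ when $A$ is large enough.

Next we bound the information in $n$ samples. Condition on the $n\times m$ data matrix $\mathbf U$ and average over $\Theta$. The other $r$ columns are then independent, each with law $\mathcal N(0,I+\sigma^2(\mathbf U\mathbf U^\top-mI))$. Since $x-\log(1+x)\le x^2$ for $x\ge-\frac12$, the KL divergence from this mixture to the null is at most
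$$\frac r2\,\sigma^4\,\mathbb E\|\mathbf U\mathbf U^\top-mI\|_F^2=\frac r2\,\sigma^4mn(n+1)\lesssim\Big(\frac{An\varepsilon}d\Big)^2.$$
Pinsker's inequality gives $n\gtrsim d/\varepsilon$.

**The logarithmic term.** If $c^2\ge\varepsilon\log d/d$, this term is at most $d/\varepsilon$, and we are done. Otherwise use the construction (A.10), with its original $m$ and $r$, and take
$$k=1,\qquad D=4,\qquad\beta^2=\max\{4c^2,\,8\varepsilon/d\}=O(\log d/d).$$
By Lemma A.7, with probability $1-o(1)$, the null distribution belongs to $\mathcal F_c$ and the alternative has $\Delta(P)\ge(\frac38-o(1))d\beta^2\ge\varepsilon$. By regime (I), every separating test needs
$$n>\frac{\log d}{3\beta^2}\gtrsim\min\Big\{\frac d\varepsilon,\frac1{c^2}\Big\}\log d.$$
∎
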